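# THE EXACT PRICE OF CONGESTION IN MATCHING CLINICAL EXPERTISE TO CASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic that learns which expert should read each case also creates the queues that its experts face. Atan, Tekin, van der Schaar and Hsu model this with $N$ patients, $F$ experts, $D$ context types and $\alpha$-Hölder accuracies. They measure regret against the best expert available under the current queues. We show that these queues, although fully observed, make learning harder by an unbounded factor. Assume known smoothness $\alpha\le1$, immediate feedback and a worst-case fixed order of cases. Let $K\le F$ bound the average number of experts that can be busy, and put $\beta=\alpha/(2\alpha+1)$. As $K\to\infty$ and $N/(DF\log K)\to\infty$, the minimax regret for Hölder constant $L$ is

$$(\Gamma_\alpha+o(1))\,L^{1-2\beta}(DF\log K)^{\beta}N^{1-\beta}.$$

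We characterize $\Gamma_\alpha$ by a deterministic extremal problem and show that $1.44<\Gamma_1<1.72$. When $K=o(F)$, the lower bound holds for plain Poisson arrivals. For one context type with independent uniform values, we show that the logarithmic factor disappears once $N\ge FK^{2\alpha+1}$.

## 1. INTRODUCTION

Radiologists differ in the cases that they read well, and a referral system can learn these differences from outcomes. The system must also account for workload, since the best reader may be occupied. Atan et al. [1] formalize this problem and propose the algorithm DEX, with regret $O(DFN^{f(\alpha)}\log N)$, where $f(1)\approx0.78$. We ask how far this guarantee can be improved.

Standard contextual bandit methods already give the exponent $(\alpha+1)/(2\alpha+1)$. They leave open the effect of the feature that distinguishes the model, namely congestion. Congestion costs are known, so it is natural to subtract them from an optimistic index and regard them as harmless. For costs fixed in advance, this does preserve the order of the regret.

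Queues behave differently. The good experts that the clinic has found become busy, while a good expert that it has overlooked stays idle. The benchmark can name that idle expert for one patient after another. The clinic must therefore find all of the good experts, which costs more than finding one.

In summary, under the assumptions of Section 3, this paper (*i*) determines the minimax regret up to a factor $1+o(1)$ for growing load and long horizons, (*ii*) bounds the leading constant explicitly, (*iii*) shows that costs fixed in advance cause no logarithmic loss, and (*iv*) shows that, for one type of independent uniform contexts, the relevant load is the load per context cell. We do not obtain a closed form for the constant.

## 2. RELATED WORK

Contextual bandits with smooth rewards are studied in [2, 3, 4], which give rates without sharp constants. Restricted availability appears in sleeping bandits [5], blocking bandits [6], congested bandits [7] and deferral to a congested expert [8]. The last three compare the learner with a policy run on its own state, which is a different benchmark from ours. Jin [9] shows that an adversary who adapts the action sets makes linear bandits polynomially harder. In our lower bounds, the cases and arrival times are fixed before learning begins, and the only feedback comes from the clinic's own referrals.

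We build on several known ideas. Identifying many good arms costs a logarithm of their number [10]. Exact constants in sup-norm estimation arise from optimal recovery problems [11, 12], of which our extremal problem is a sequential relative. Our index combines the pooling of neighboring observations in [13] with the bonus and peeling analysis of MOSS [14]. The comparison with best and worst reward processes follows [1].

To our knowledge, the necessity of the logarithm of the load, the matching constant and the transition for independent contexts are new.

## 3. PROBLEM FORMULATION

Patient $n\le N$ has context $\boldsymbol x(n)\in[0,1]^D$. An *arm* $i=(f,d)$ refers the patient to expert $f$, who is shown the type-$d$ context. The diagnosis is correct with probability $\pi_i(x^d(n))$, abbreviated $\pi_i(n)$. The clinic sees whether it was correct before the next referral, as in the pseudocode of DEX.

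**Definition 1. *Similarity Property.*** Every $\pi_i:[0,1]\to[0,1]$ satisfies $|\pi_i(x)-\pi_i(x')|\le L|x-x'|^\alpha$, where $\alpha\in(0,1]$ and $L>0$ are known.

Patient $n$ finds the observed congestion $c_f(n)$ at expert $f$. Here $c_f(1)=0$ and

$$c_f(n+1)=\min\{1,(c_f(n)+u_{n,f}\,\mathrm I(n\text{ is referred to }f)-p_ft_n)^+\}.$$

The workloads $u_{n,f}$, speeds $p_f$ and interarrival times $t_n$ form the *schedule*. It is drawn in advance, independently of the reward noise and of the clinic's randomization.

An expert is *busy* if $c_f(n)>0$. Given the schedule, let $K_n$ be the largest number of experts that any earlier referrals could leave busy for patient $n$. The schedule has *load at most $K$* if $\sum_n\mathbb EK_n\le NK$. Every schedule has load at most $F$.

The *Poisson schedule* $\mathcal P_K$ has $p_f=1$, a constant workload $u\in(0,1]$, and Poisson arrivals of rate $K/2$. This is the kind of queue simulated in [1]. An expert is idle two time units after the last referral, so $\mathbb EK_n\le K$.

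For a fixed $\lambda>0$, if the clinic chooses arms $a(n)=(f(n),d(n))$, its regret is

$$\mathrm{Reg}(N)=\mathbb E\sum_{n=1}^N\Big[\max_{f,d}\big(\pi_{f,d}(n)-\lambda c_f(n)\big)-\big(\pi_{a(n)}(n)-\lambda c_{f(n)}(n)\big)\Big].$$

Following the regret formula of [1], both terms use the same queues, those produced by the clinic. Let $\mathrm{Reg}^*(N,K)$ be the minimax regret over accuracies, fixed context sequences and schedules of load at most $K$.

Throughout, $\beta=\alpha/(2\alpha+1)$ and logarithms are natural. The parameters $\alpha,L,\lambda,u$ are fixed, and implied constants may depend on them.

## 4. POOLED OPTIMISTIC REFERRAL (POR)

POR gives each arm the largest accuracy compatible with its outcomes at nearby contexts. Its inputs are integers $M\ge1$ and $R\ge0$, and numbers $\eta>0$, $\delta\in(0,1]$ and $Q\ge1$.

**Cells and Counters.** Divide $[0,1]$ into $M$ equal cells $I$ with centers $z_I$. The *window* of $I$ consists of the cells at most $R$ places away. For arm $i$, let $T_{i,I}$ and $\hat\mu_{i,I}$ be the number and mean of its past rewards in $I$.

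**Indices.** Set $\psi(T)^2=2\log^+(1/(\eta^2T))$, $b(T)=\eta+\psi(T)/\sqrt T$, and

$$r^2=\tfrac12(1+\delta)^2\big[\log Q+(2R+1)\log(1+16/\delta^2)\big].$$

The index $U_i(I)$ is the largest $v\le1$ such that

$$\sum_{I'}T_{i,I'}\Big(\big(v-L|z_I-z_{I'}|^\alpha-\hat\mu_{i,I'}-b(T_{i,I'})\big)^+\Big)^2\le r^2. \tag{1}$$

The sum runs over the visited cells in the window of $I$.

**Referral.** Choose $(f,d)$ maximizing $U_{f,d}(I)-\lambda c_f(n)$, where $I$ contains $x^d(n)$.

One more definition is needed for the results.

**Definition 2. *Patterns.*** An $\ell$-pattern consists of a function $g:\mathbb R\to\mathbb R$ with $|g(x)-g(y)|\le|x-y|^\alpha$, and a finite ordered list of locations $x_j\in[0,\ell]$, masses $m_j>0$ and heights $w_j\ge0$. Its *bumps*

$$h_j(x)=\big(g(x_j)+w_j-|x-x_j|^\alpha-g(x)\big)^+$$

must satisfy

$$\sum_{i\le j}m_i\,h_j(x_i)^2\le1\qquad\text{for every }j. \tag{2}$$

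Its *value* is $\sum_jm_j(w_j-1)$. Let $\Phi(\ell)$ be the supremum of the values, and put

$$\varphi_\alpha=\inf_{\ell>0}\frac{\Phi(\ell)}{\ell},\qquad \Gamma_\alpha=\Big(\frac{\varphi_\alpha}{2\beta}\Big)^{\beta}(1-\beta)^{-(1-\beta)}.$$

The bump $h_j$ is the smallest admissible change that raises $g(x_j)$ by $w_j$. Condition (2) says that the cases seen so far cannot rule it out.

**Theorem 1.** *Along any sequence of $(N,D,F,K)$ with $K\to\infty$, $K\le F$ and $N/(DF\log K)\to\infty$,*

$$\mathrm{Reg}^*(N,K)=(\Gamma_\alpha+o(1))\,L^{1-2\beta}(DF\log K)^\beta N^{1-\beta}.$$

*POR with suitable inputs attains this. If $K=o(F)$, the same formula gives the minimax regret on the single schedule $\mathcal P_K$.*

The logarithm involves the load and not the number $DF$ of arms. The leading term is the same for every fixed $\lambda>0$.

**Theorem 2.** *We have $\frac{2\alpha+1}{4\alpha}\le\varphi_\alpha\le2^{1/\alpha}\frac{2\alpha+1}{4\alpha}$. Moreover, $\varphi_1\ge8/9$.*

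The general lower bound comes from flat accuracies and evenly spread cases, the configuration familiar from sup-norm estimation. For $\alpha=1$ that construction gives $3/4$, so it is not extremal. Cases that arrive in order of increasing difficulty do better for the adversary.

**Theorem 3.** *For every $K\ge0$ and $N\ge DF\log(K+3)$, POR with suitable inputs has regret $O((DF\log(K+3))^\beta N^{1-\beta})$ on schedules of load at most $K$. If the costs $c_f(n)$ are instead arbitrary but fixed in advance, the bound for $K=0$ applies.*

Theorems 1 and 3 give the following separation.

**Corollary 1.** *In the regime of Theorem 1, the minimax regret with queues exceeds the minimax regret with costs fixed in advance by a factor $\Omega((\log K)^\beta)$.*

The lower bound of Theorem 1 uses runs of similar cases. The next result describes independent cases.

**Theorem 4.** *Let $D=1$, and let the contexts be i.i.d. uniform and independent of the schedule. Put $M_0=(N/F)^{1/(2\alpha+1)}$ and $\Lambda=\log(3+K/M_0)$.*

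*(a) If $N\ge F\Lambda$, POR with suitable inputs has regret $O((F\Lambda)^\beta N^{1-\beta})$ on schedules of load at most $K$.*

*(b) If $K/M_0\to\infty$, $K=o(F)$ and $N/(F\Lambda)\to\infty$, the minimax regret on $\mathcal P_K$ is $\Omega((F\Lambda)^\beta N^{1-\beta})$.*

The proofs are in Section 7.

## 5. ILLUSTRATIVE RESULTS

**Comparison of guarantees:** Table 1 evaluates the bounds. Its entries are calculated from the theorems and are not experimental.

Table 1. Exponents of $N$ and the leading constant

| $\alpha$ | DEX exponent | Minimax exponent | Range of $\Gamma_\alpha$ |
|---|---|---|---|
| $1$ | $0.781$ | $2/3$ | $(1.44,\ 1.72)$ |
| $1/2$ | $5/6$ | $3/4$ | $(1.47,\ 2.09)$ |

**Order of the cases:** Take $D=\alpha=1$ and the Poisson schedule with $K=\sqrt F\to\infty$. For $N\ge FK^3$, independent uniform cases allow regret $O(F^{1/3}N^{2/3})$. In the same queue, a worst-case fixed sequence forces regret $\Theta((F\log F)^{1/3}N^{2/3})$.

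## 6. CONCLUSIONS

We determined the asymptotic minimax regret against the best available expert for growing load and worst-case sequences of cases. Congestion contributes a power of the logarithm of the load, because referrals occupy the experts already known to be good. A closed form for $\Gamma_\alpha$ and the sharp constant for independent contexts remain open.

## 7. APPENDICES

### 7.1. Preliminaries

Deleting entries of a pattern or lowering its heights preserves (2).

**Lemma 1. *Trimming a pattern.***

*(a) For $W\ge1$, every $\ell$-pattern has $\sum_jm_j(w_j-W)^+\le4(1+4^{1/\alpha}\ell)/W$.*

*(b) $\Phi(\ell)/\ell\to\varphi_\alpha$ as $\ell\to\infty$.*

*(c) Suppose $w_j\le W$, and multiply $g$ and $w_j$ by $1-\delta$. The new bump is at most $h_j$ and vanishes for $|x-x_j|\ge(W/\delta)^{1/\alpha}$. This does not require (2).*

*Proof.* (a) Cover $[0,\ell]$ by intervals of length $4^{-1/\alpha}$. Fix one interval and $v\ge1$. The last entry there with height at least $v$ has $h_j\ge v-1/2\ge v/2$ throughout the interval. By (2), the entries there with height at least $v$ have total mass at most $4/v^2$. Integrate over $v\ge W$.

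(b) The function $\Phi$ is nondecreasing and, by (a), finite. Splitting a pattern by location shows that it is subadditive. Apply Fekete's lemma.

(c) The new bump is at most $((1-\delta)h_j(x)-\delta|x-x_j|^\alpha)^+$, and $h_j\le w_j$. □

Write $\Delta=LM^{-\alpha}$, $S=DFM$ and $\zeta(y)=(\eta/(\eta+y))^4$. Give each pair $(i,I)$ an independent *tape* of uniform random variables. The $T$th play of $i$ in $I$ succeeds if the $T$th variable is at most the current accuracy.

Let $\mu^-$ and $\mu^+$ be the infimum and supremum of $\pi_i$ on $I$. Let $\hat\mu^\pm_T$ be the fraction of the first $T$ variables that are at most $\mu^\pm$. The observed mean lies between these two fractions. Define

$$Z_{i,I}(y)=\sup_{T\ge1}2T\big((\mu^--\hat\mu^-_T-b(T)-y)^+\big)^2,\qquad G_{i,I}=\sup_{T\ge1}T\big((\hat\mu^+_T-\mu^+-b(T))^+\big)^2.$$

Let $Y_{i,I}$ be the infimum of those $y\ge0$ for which $\sum_{I'}Z_{i,I'}(y)\le2r^2$, with the sum over the window of $I$. All these variables depend only on the tapes.

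**Lemma 2. *Deviations of the indices.*** *We have $\mathbb EG_{i,I}\le16/\delta$ and $\mathbb P(Y_{i,I}>y)\le\zeta(y)/Q$ for $y\ge0$. At all times, $U_i(I)\ge\pi_i(x)-\Delta-Y_{i,I}$ for every $x\in I$.*

*Proof.* Let $q=1+\delta\le2$ and $z\ge0$. If $Z(y)>z$, then for some $j\ge0$ and $T\in[q^j,q^{j+1})$,

$$T(\mu^--\hat\mu^-_T)>q^j(\eta+y)+q^{j/2}\psi(q^{j+1})+\sqrt{q^jz/2}.$$

Call the right side $t$. Hoeffding's maximal inequality bounds the probability for this $j$ by

$$e^{-2t^2/q^{j+1}}\le e^{-q^j(\eta+y)^2}\,\eta^4q^{2j+2}\,e^{-z/q}.$$

Since $q^{2j+2}\le(16/\delta)\int_{q^{j-1}}^{q^j}s\,ds$ and $\int_0^\infty se^{-s(\eta+y)^2}ds=(\eta+y)^{-4}$, summing over $j$ gives

$$\mathbb P(Z(y)>z)\le(16/\delta)\,\zeta(y)\,e^{-z/q}.$$

The same bound with $y=0$ holds for $2G$, which proves the first claim.

Integrating the tail gives $\mathbb Ee^{Z(y)/q^2}\le1+16\zeta(y)/\delta^2$. Put $A=(1+16/\delta^2)^{2R+1}$, so that $e^{2r^2/q^2}=QA$. By independence and convexity in $\zeta\in[0,1]$, the variable $\exp(\sum_{I'}Z_{i,I'}(y)/q^2)-1$ has mean at most $\zeta(y)(A-1)$. Markov's inequality gives

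$$\mathbb P(Y>y)\le\zeta(y)\frac{A-1}{QA-1}\le\frac{\zeta(y)}Q.$$

Finally, $\pi_i(x)-\Delta-L|z_I-z_{I'}|^\alpha$ is at most the infimum of $\pi_i$ on $I'$. Hence $v=\pi_i(x)-\Delta-y$ satisfies (1) whenever $y>Y_{i,I}$. □

Let $e_n$ be the index of the chosen arm minus its accuracy.

**Lemma 3. *Regret and overestimation.*** *If $Q=K+1$ and the load is at most $K$, then*

$$\mathrm{Reg}(N)\le N(\Delta+\eta)+\mathbb E\sum_ne_n. \tag{3}$$

*For any $Q$, if the chosen arm $i$ has $T\ge1$ earlier plays in the current cell $I$, then*

$$e_n\le\Delta+2\eta+\big(r+\sqrt{G_{i,I}}+2\psi(T)\big)/\sqrt T. \tag{4}$$

*Consequently,*

$$\mathbb E\sum_ne_n\le N(\Delta+2\eta)+S(1+8/\eta)+2(r+4/\sqrt\delta)\sqrt{SN}. \tag{5}$$

*Proof.* By the referral rule and Lemma 2, the regret for patient $n$ is at most $\Delta+Y+e_n$, where $Y$ belongs to a best available arm and its current cell. Keep the best type for each expert, and rank the experts by the resulting accuracy for patient $n$. An idle expert is at least as good as all later ones. Hence a best available arm is among the first $\min(K_n+1,F)$.

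This list is independent of the tapes, and each member has $\mathbb EY\le\eta/(3Q)$. Bounding the maximum over the list by the sum proves (3).

For (4), retain only the term $I'=I$ in (1), and use $\hat\mu\le\mu^++b(T)+\sqrt{G/T}$. A first play has $e_n\le1$, and

$$\sum_{T\ge1}\frac{\psi(T)}{\sqrt T}\le\frac1\eta\int_0^1\sqrt{\frac{2\log(1/s)}s}\,ds<\frac4\eta.$$

Summing (4) and applying Cauchy–Schwarz over the $S$ pairs gives (5). □

The lower bounds share a construction. Use $\mathcal P_K$ with $K\to\infty$ and $K=o(F)$, and fix contexts whose $D$ coordinates all equal $x(n)$. Divide $[0,1]$ into $B$ equal *tiles*.

Take a baseline $g_0$ and, for each tile $k$, bumps $h_{k,1},\dots,h_{k,J}\ge0$ that vanish outside its interior. Here $J$ is fixed. Assume that $g_0$ and all $g_0+h_{k,j}$ satisfy Definition 1 and tend uniformly to $1/2$. Let $\bar h$ be the largest bump value.

Let $s\to\infty$ with $s\le K$. Independently for each arm and tile, draw a *label*. It equals each $j\le J$ with probability $s/(DF)$, and equals $0$ otherwise. An arm's accuracy is $g_0$ plus the bumps named by its nonzero labels. This is a maximum of admissible functions, so it is admissible.

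Fix $\delta\in(0,1/3)$. Call $(k,j)$ *hidden at $n$* if

$$\sum_{n'<n}h_{k,j}(x(n'))^2\le\rho:=\tfrac12(1-3\delta)DF\log s.$$

Let $w(n)$ be the largest $h_{k,j}(x(n))$ over hidden pairs, or $0$ if there is none. Split the patients into consecutive groups of size $\lfloor uK/8\rfloor$, the last possibly smaller. Let $V$ count the pairs of a group and a tile that share a patient.

**Lemma 4. *Overlooked experts stay available.*** *Uniformly over algorithms and context sequences, the regret averaged over labels is at least*

$$(1-o(1))\sum_nw(n)-\bar h\,(JsV+o(N)).$$

*Proof.* Measure net rewards relative to $g_0(x(n))$.

*The clinic.* Eventually $\bar h\le\lambda u/2$. The clinic's net reward is at most $\bar h$. It is positive only if the chosen expert has congestion below $u/2$ and has a nonzero label in the current tile.

By Chebyshev's inequality, a group spans time at most $u/2$ with probability $1-O(1/K)$. In such a group, each expert can be chosen with congestion below $u/2$ at most once. A tile has $Js$ nonzero labels on average. So the expected number of positive net rewards is at most $JsV+o(N)$.

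*The benchmark.* Each patient's regret is nonnegative. It therefore suffices to show that, for $(k,j)$ hidden at $n$, with probability $1-o(1)$ some idle expert has an arm with label $j$ in tile $k$.

For arm $i$, let $\mathcal L_i$ be the likelihood ratio of label $j$ against label $0$, based on its earlier outcomes in tile $k$. Let $\mathcal I_i$ be the sum of $2h_{k,j}(x(n'))^2$ over those plays. Since $\sum_i\mathcal I_i\le2\rho$, at least $\delta DF$ arms have $\mathcal I_i\le(1-2\delta)\log s$. Call these arms *light*.

Condition on arm $i$ having label $0$. A play with bump value $h$ changes $\log\mathcal L_i$ by an amount with conditional mean $-(2+o(1))h^2$ and variance $O(h^2)$. Stop just before a play would make $\mathcal I_i$ exceed $(1-2\delta)\log s$. Apply Kolmogorov's maximal inequality to the martingale part. It shows that the arm is light and has $\mathcal L_i<s^{-(1-\delta)}$ with probability $O_\delta(1/\log s)$.

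Discard the light arms with $\mathcal L_i<s^{-(1-\delta)}$. Their expected number is at most $Js+o(DF)$. Also discard the arms whose posterior probability of label $0$ is below $1/2$, and the arms of busy experts. Their expected numbers are at most $2Js$ and $DK$. All three quantities are $o(DF)$. So, with probability $1-o(1)$, at least $\delta DF/2$ light arms remain.

By Bayes' rule, each remaining arm has posterior probability of label $j$ at least $\frac{s}{2DF}\mathcal L_i\ge\frac{s^\delta}{2DF}$. Given the history, the schedule and the clinic's random seed, the labels are independent, because each outcome's likelihood involves only one label. Thus the conditional probability that no remaining arm has label $j$ is at most $\exp(-\delta s^\delta/4)\to0$. □

### 7.2. Proof of Theorem 1

Write $\varphi=\varphi_\alpha$. It is positive by Theorem 2, whose proof does not use this one. We use the weighted AM–GM inequality

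$$X+X'\ge\Big(\frac X{1-\beta}\Big)^{1-\beta}\Big(\frac{X'}\beta\Big)^\beta, \tag{6}$$

which is an equality when $\beta X=(1-\beta)X'$.

**Upper bound.** Put $\ell=(L/\tau)^{1/\alpha}$, and choose $\tau>0$ to minimize

$$\Psi=N\tau+\frac{\varphi\,\ell\,DF\log K}{2\tau}.$$

By (6), the minimum is $\Gamma_\alpha L^{1-2\beta}(DF\log K)^\beta N^{1-\beta}$, and both terms have order $\Psi$. Also $\tau\to0$ and $\ell\to\infty$. Fix $\delta<1/2$ and set

$$M=\lceil\ell\delta^{-1/\alpha}\rceil,\quad\eta=\delta\tau,\quad Q=K+1,\quad W=\delta^{-1-1/\alpha},\quad R=\lceil2(W/\delta^2)^{1/\alpha}\rceil.$$

Then $\Delta\le\delta\tau$ and $r^2=(\tfrac12+o(1))(1+\delta)^2\log K$. By (3), it remains to bound $\mathbb E\sum_ne_n$.

Call a cell *mature* for an arm once its count is at least $\eta^{-2}$. A play is *late* if its cell is already mature, and *early* otherwise. By (4), early plays contribute $\Delta+2\eta$ each, plus an expected total of $O_\delta(Sr/\eta)=O_\delta(\Psi/r)=o(\Psi)$.

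Consider a late play $n$ of arm $i$ in cell $I$, and omit $i$ from the notation. Define

$$w_n=(U(I)-\pi(z_I)-\Delta-2\eta)^+,\qquad\gamma_{I'}=L|z_I-z_{I'}|^\alpha+\pi(z_{I'})-\pi(z_I)\ge0.$$

Then $e_n\le w_n+2\Delta+2\eta$. In a mature cell $\psi=0$, so

$$\hat\mu_{I'}+b(T_{I'})\le\pi(z_{I'})+\Delta+2\eta+\sqrt{G_{I'}/T_{I'}}.$$

Let $H_I^2$ be the sum of $G_{I'}$ over the window of $I$. Summing over the mature cells of that window, (1) and the triangle inequality give

$$\sum_{I'}T_{I'}\big((w_n-\gamma_{I'})^+\big)^2\le(r+H_I)^2.$$

In particular, $w_n\le(r+H_I)/\sqrt{T_I}$. Put $w_n'=\min\{W\tau,\;w_nr/(r+H_I)\}$. Since $\gamma_{I'}\ge0$,

$$\sum_{I'}T_{I'}\big((w'_n-\gamma_{I'})^+\big)^2\le r^2. \tag{7}$$

Moreover, $w_n-w'_n\le H_I/\sqrt{T_I}+(r/\sqrt{T_I}-W\tau)^+$. Sum this over all late plays. Cauchy–Schwarz for the first term and an integral comparison for the second give

$$\mathbb E\sum(w_n-w_n')\le2\sqrt{16(2R+1)SN/\delta}+\frac{Sr^2}{W\tau}=o(\Psi)+O(\delta\Psi).$$

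We now turn the late plays of one arm into a pattern. Let $g(x)=\pi(x/\ell)/\tau$, extended by constants outside $[0,\ell]$. Give play $n$ the location $\ell z_I$, the mass $\tau^2/r^2$ and the height $w_n'/\tau\le W$.

A cell's first play is early. So the number of late plays in $I'$ up to and including $n$ is at most $T_{I'}$, and it is zero if $I'$ is not mature. Thus (7) implies (2) with the sum restricted to the window. Locations outside the window are at distance at least $R\ell/M\ge(W/\delta)^{1/\alpha}$. By Lemma 1(c), multiplying $g$ and the heights by $1-\delta$ gives an $\ell$-pattern.

Its value is at most $\Phi(\ell)$. Summing over the arms yields

$$(1-\delta)\sum w_n'\le N\tau+DF\,r^2\,\Phi(\ell)/\tau.$$

By Lemma 1(b), $\mathrm{Reg}(N)\le(1+O(\delta)+o(1))\Psi$, uniformly over instances. Let $\delta$ tend to zero sufficiently slowly.

**Lower bound.** First assume $K=o(F)$, and fix a small $\delta$. For a large fixed $\ell_0$, take an $\ell_0$-pattern of value at least $(\varphi-\delta)\ell_0$. Truncate its heights at $1/\delta$, which loses $O(\delta\ell_0)$ by Lemma 1(a). With $m=\sum m_j$ and $v=\sum m_jw_j$, we have $v\ge m+(\varphi-O(\delta))\ell_0$.

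Apply (6) to this sum. Then multiply $g$ and the heights by $1-\delta$, and pad the interval by $\delta^{-2/\alpha}$ at each end. If $\ell_0$ is large enough, this gives a fixed $\ell$-pattern with

$$v\ge(2^\beta\Gamma_\alpha-O(\delta))\,m^{1-\beta}\ell^\beta. \tag{8}$$

In Lemma 4, take

$$s=K^{1-\delta},\qquad B=\Big\lfloor\Big(\frac{L^2N}{\rho m\ell^{2\alpha}}\Big)^{1/(2\alpha+1)}\Big\rfloor,\qquad\tau=L(B\ell)^{-\alpha}.$$

Then $B\to\infty$ and $\tau\to0$. Place $B$ copies of the pattern side by side, reflecting alternate copies. The resulting baseline is the composition of $g$ with a 1-Lipschitz folding map, so it keeps the Hölder constant $1-\delta$. By Lemma 1(c) and the padding, each bump formed from this baseline stays inside its own copy.

Rescale the domain to $[0,1]$, multiply the baseline and bumps by $\tau$, and add $1/2$ to the baseline. The baseline plus a bump is the maximum of two functions with Hölder constant $L$. Hence the assumptions of Lemma 4 hold.

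Present the tiles in turn. Within a tile, for $j=1,\dots,J$ in order, present $\lfloor\rho m_j/\tau^2\rfloor$ patients at the copy of $x_j$. This uses at most $N$ patients, and any others repeat the last context. By (2), bump $j$ is hidden throughout run $j$. Therefore

$$\sum_nw(n)\ge(1-o(1))\frac{B\rho v}{\tau}=(1-o(1))\frac{v}{m^{1-\beta}\ell^\beta}\,L^{1-2\beta}\rho^\beta N^{1-\beta}.$$

For the fixed pattern, the right side has order $N\tau$, and $\bar h=O(\tau)$. Also $V=O(N/K+B)$ and $B=O(N\tau^2/\rho)$, so $sV=o(N)$. Lemma 4 and (8) give the lower bound on letting $\delta\to0$.

For general $K\le F$, use $\mathcal P_{K'}$ with $K'=K/\log K$. Then $K'=o(F)$ and $\log K'\sim\log K$. □

### 7.3. Proof of Theorem 2

Put

$$\kappa_0=\int\big((1-|x|^\alpha)^+\big)^2dx=\frac{4\alpha^2}{(\alpha+1)(2\alpha+1)},\qquad\text{so that}\qquad\frac{\beta}{(1-\beta)\kappa_0}=\frac{2\alpha+1}{4\alpha}.$$

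**Lower bounds.** Take $g=0$ and a grid of spacing $\varepsilon$ in $[0,\ell]$. In sweep $t=1,2,\dots$, list each grid point with mass $\varepsilon^2$ and height $w=(t\varepsilon(\kappa_0+\varepsilon))^{-\beta}$. Continue while $w\ge1$. The sum in (2) is at most $t\varepsilon(\varepsilon w^2+\kappa_0w^{1/\beta})\le1$. As $\varepsilon\to0$, the value tends to

$$\ell\int_0^\infty\big((\kappa_0t)^{-\beta}-1\big)^+dt=\frac{\ell\beta}{(1-\beta)\kappa_0}.$$

For $\alpha=1$, take instead $g(x)=-x$ and one sweep from left to right. Use height $w=3/2$ and mass $(w^2+w^3/(6\varepsilon))^{-1}$. For $i\le j$ we have $h_j(x_i)=(w-2(x_j-x_i))^+$, so (2) holds. The value tends to $6\ell(w-1)/w^3=8\ell/9$.

**Upper bound.** Let $k\ge0$ be continuous, even, convex on $[0,\infty)$ and zero outside $[-a,a]$. For any masses at points of $[0,\ell]$,

$$\sum_{i,j}m_im_jk(x_i-x_j)\ge\frac{(\sum_im_i)^2}{\ell+a}\int k. \tag{9}$$

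For $k(x)=(t-|x|)^+$ with $t\le a$, the left side is $\int(\sum_im_i\mathbf 1_{[x_i,x_i+t]})^2$, and (9) follows from Cauchy–Schwarz. Every such $k$ is a nonnegative mixture of these triangles, as in Pólya's criterion.

Take a pattern with heights at most $W$. Let $(\ell+W^{1/\alpha})\nu(v)$ be the total mass of entries with height at least $v$. Write $d_{ij}=|x_i-x_j|^\alpha$, so that $h_j(x_i)\ge(w_j-2d_{ij})^+$. Multiply (2) by $m_j$ and sum over those entries. By symmetry,

$$\sum_{i,j:\,w_i,w_j\ge v}m_im_j\big((w_i\wedge w_j-2d_{ij})^+\big)^2\le2(\ell+W^{1/\alpha})\nu(v).$$

The square equals $((v-2d_{ij})^+)^2+\int_v^{w_i\wedge w_j}2(y-2d_{ij})^+dy$. Apply (9) to each kernel. With $\kappa(v)=2^{-1/\alpha}\kappa_0v^{1/\beta}$, this gives

$$\nu(v)^2\kappa(v)+\int_v^\infty\nu(y)^2\kappa'(y)\,dy\le2\nu(v).$$

Substituting $\nu^2\ge2\nu/\kappa-1/\kappa^2$ in both terms yields $\int_v^\infty\nu(y)y^{-1}dy\le\beta/\kappa(v)$. Hence

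$$\int_1^\infty\nu=\int_1^\infty\frac{\nu(y)}y\,dy+\int_1^\infty\!\!\int_v^\infty\frac{\nu(y)}y\,dy\,dv\le\frac{\beta}{(1-\beta)\kappa(1)}.$$

The value of the pattern is at most $(\ell+W^{1/\alpha})\int_1^\infty\nu$. Truncating an arbitrary pattern at $W$ loses $O((1+\ell)/W)$ by Lemma 1(a). Divide by $\ell$, let $\ell\to\infty$, and then let $W\to\infty$. □

### 7.4. Proof of Theorems 3 and 4

**Theorem 3.** Take $R=0$, $\delta=1$, $Q=K+1$, $M=\lfloor(N/(DF\log(K+3)))^{1/(2\alpha+1)}\rfloor$ and $\eta=\sqrt{S/N}\le1$. By (3) and (5), the regret is $O(N\Delta+\sqrt{SN\log(K+3)})$, as required. If the costs are fixed in advance, the best available arm is independent of the tapes. The list in Lemma 3 can then be replaced by that one arm, and $Q=1$ suffices. □

**Theorem 4(a).** Take $R=0$, $\delta=1$, $M=\lfloor M_0\Lambda^{-1/(2\alpha+1)}\rfloor$, $\eta=\sqrt{FM/N}$ and $Q=(2+K/M)^2$. Then $r^2=O(\Lambda)$.

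Let $\sigma_n(I)$ be the smallest $f$ maximizing $\pi_f(z_I)-\lambda c_f(n)$. If $x(n)\in I$, the regret for patient $n$ is at most $3\Delta+Y_{\sigma_n(I),I}+e_n$. The context $x(n)$ is independent of $\sigma_n$ and the tapes. By (5), it suffices to prove

$$\sum_n\mathbb E\,\frac1M\sum_IY_{\sigma_n(I),I}\le13\eta N. \tag{10}$$

Condition on the schedule and fix $j$ cells. We claim that $\sigma_n$ has at most $\binom{K_n+2j}{j}^2$ possible restrictions to them.

In each cell, rank the experts by accuracy at the center, breaking ties by index. Everyone ranked above $\sigma_n(I)$ is busy. So the union of the $j$ prefixes ending at the experts $\sigma_n(I)$ has at most $K_n+j$ members. This union is determined by the number of new members that each prefix adds in turn, which gives at most $\binom{K_n+2j}j$ possibilities. Given the union, the same bound applies to the vector that counts the cells assigned to each expert.

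These counts determine the assignment, by the usual exchange argument from optimal transport. Suppose that two cost vectors yield assignments with equal counts. The assignments have equal total cost under either vector, so their optimality forces equal total accuracy. Each is then optimal in every cell under both vectors. The tie rule makes them equal, which proves the claim.

Since $R=0$, the variables $Y$ of distinct cells are independent. The probability that at least $j$ cells have $Y_{\sigma_n(I),I}>y$ is therefore at most

$$\binom Mj\binom{K_n+2j}{j}^2\Big(\frac{\zeta(y)}Q\Big)^j\le\Big(\frac{\theta M}j\Big)^{3j},\qquad\theta=e\Big(\frac{(2+K_n/M)^2\zeta(y)}{Q}\Big)^{1/3}.$$

The expected number of such cells is at most $\sum_j\min\{1,(\theta M/j)^3\}\le3\theta M/2$. Integrate over $y$ using $\int_0^\infty\zeta^{1/3}=3\eta$. Then apply Jensen's inequality over $n$ and the schedule. Since $9e/2<13$, this proves (10). □

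**Theorem 4(b).** Put $\omega=K/M_0$. Apply Lemma 4 conditionally on the contexts, with $J=1$, $g_0=1/2$, $\delta=1/6$ and $s=\sqrt\omega$. Thus $\rho=F\log\omega/8$. Let $B=\lceil(2L^2N/\rho)^{1/(2\alpha+1)}\rceil$ and $\bar h=L(2B)^{-\alpha}\to0$. Give the tile with center $z$ the bump $(\bar h-L|x-z|^\alpha)^+$.

Given $x(n)$, the sum that determines whether its bump is hidden has mean at most $N\bar h^2/B\le\rho/2$. The bump is therefore hidden with probability at least $1/2$, and $\mathbb Ew(n)\ge\alpha\bar h/(2\alpha+2)$.

Finally, $V=O(BN/K)$ and $B=O(M_0)$, so $sV=O(N/\sqrt\omega)=o(N)$. The regret is thus $\Omega(N\bar h)=\Omega((F\Lambda)^\beta N^{1-\beta})$. □
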